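Claude

*Autonomous unpublished manuscript*

Article

# Optimal Linear Rates for Monotone Inclusions with an Affine or Differentiable Forward Operator

**Abstract:** We determine how fast a zero of $A+B$ can be found in a real Hilbert space from forward evaluations of $A$, where $B$ is an arbitrary maximal monotone operator. Suppose first that $A$ is affine, with numerical range in a known compact convex subset $K$ of the open right half-plane. We construct a reflected splitting method, with one forward and one backward step per iteration, that satisfies the error bound of the Faber iteration for linear equations. For deterministic methods in infinite dimension, the best worst-case relative error after $n$ forward evaluations then lies between $\rho(K)^n$ and $3\rho(K)^n$, where $\rho(K)$ is given by a conformal map. Suppose next that the space is separable and that $A$ is strongly monotone, Lipschitz continuous and Fréchet differentiable at the solution. A self-adaptive version then converges globally with the optimal asymptotic factor, without problem constants or a line search. For affine $A$ that is only monotone, we find the residual complexity up to absolute constants.

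**Keywords:** forward–backward splitting; reflected step; linear convergence; numerical range; Faber polynomials; lower bounds

## 1. Introduction

Let $H$ be a real Hilbert space, let $B:H\to2^H$ be maximal monotone, and let $A:H\to H$ be monotone and $L$-Lipschitz continuous. We study the problem of finding $p\in H$ with

$$0\in(A+B)p. \tag{1}$$

Splitting methods access (1) through values of $A$ and through the resolvents $J^B_\lambda:=(I+\lambda B)^{-1}$. The case of affine $A$ already contains convex quadratic and conic programs, matrix games, regularized least squares and monotone linear complementarity problems.

The forward–backward method [1,2] iterates

$$x_{n+1}=J^B_\gamma(x_n-\gamma Ax_n). \tag{2}$$

It can diverge when $A$ is only monotone. Tseng [3] obtained convergence for $\gamma<1/L$ by adding a second forward step. Malitsky and Tam [4] used a reflection instead:

$$x_{n+1}=J^B_\gamma\big(x_n-\gamma(2Ax_n-Ax_{n-1})\big),\qquad \gamma<\tfrac1{2L}. \tag{3}$$

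The step size bound in (3) is sharp [5].

Gibali and Shehu [6] applied Tseng's step at an extrapolated point:

$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1}),\qquad y_n=J^B_{\gamma_n}(w_n-\gamma_nAw_n),\\ x_{n+1}=(1-\alpha)x_n+\alpha\big(y_n-\gamma_n(Ay_n-Aw_n)\big),\\ \gamma_{n+1}=\min\big\{\gamma_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\big\}.\end{cases} \tag{4}$$

They proved convergence for the full reflection $\theta=1$ without knowledge of $L$, and they suggested that the reflection accelerates the method ([6] Remark 3(b)). Their linear estimate for $\eta$-strongly monotone $A$ ([6] Theorem 3), however, uses steps chosen from $L$, excludes $\theta=1$, and is best at $\theta=0$. This raises three questions. What is the best possible linear rate? Which extrapolation attains it? Can it be attained self-adaptively?

Anchored methods [7,8] have residuals of order $L/n$. After restarting, they give the optimal order $(L/\eta)\log(1/\varepsilon)$ on the whole strongly monotone Lipschitz class. This does not identify the optimal factor, and it does not exploit the shape of the numerical range of $A$.

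Much more is known for linear equations, that is, for $B=0$ and affine $A$. There, Faber polynomials give the optimal factor for every convex numerical range [9–12]. Related bounds for unconstrained games appear in [13,14]. These arguments write the error as a polynomial in a fixed linear operator, a representation that is lost once a nonlinear resolvent enters.

We show that the optimal rates survive nevertheless. Our contributions are:

1. For affine strongly monotone $A$ with a known enclosure of its numerical range, and for every maximal monotone $B$, we give a splitting method that satisfies Beckermann's Faber bound [11] with no loss (Theorem 1). This determines the minimax error within a factor $3$ for every number of steps (Corollary 1).
2. For strongly monotone Lipschitz $A$ that is Fréchet differentiable at the solution, and separable $H$, we give a self-adaptive method with the optimal asymptotic factor (Theorem 3). In terms of $\eta$ and $L$, this factor is $2\sin\frac{\pi\beta}{4\pi-2\beta}$, where $\cos\beta=\eta/L$ (Corollary 2).
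3. For affine monotone $A$, we determine the residual complexity up to absolute constants for every convex enclosure that contains the origin (Theorem 4). For sectors, the exponent of $1/\varepsilon$ takes every value in $[\frac12,1]$.

Optimality always refers to deterministic methods, in infinite dimension, that access $A$ only through forward evaluations.

### Feedback Systems and Monotone Inclusions

Let $Ax=Mx-f$. A splitting method can be viewed as a linear recursion in feedback with $B$. Suppose that $\phi$ maps the unit disc conformally onto the exterior of a convex set containing the numerical range of $M$, with $\phi(0)=\infty$. The Faber polynomials $F_n$ are generated by

$$\mathcal F(z)=z\phi'(z)\,(M-\phi(z))^{-1}=\sum_{n\ge0}F_n(M)z^n. \tag{5}$$

Convexity gives $\operatorname{Re}\mathcal F(z)\ge0$. This positivity underlies [11,15]. In control theory it is called passivity, and passive systems remain stable under monotone feedback. Arguments of that type are used to analyze optimization methods in [16].

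We therefore design a method whose transfer function, from the weighted errors in the values of $B$ to the weighted errors in the iterates, is exactly (5). Two different weight sequences are needed to eliminate the unknown solution from the recursion. Their ratio becomes the resolvent parameter.

Section 2 collects the facts on conformal maps that we use. Section 3 contains the methods and the upper and lower bounds, and Section 4 concludes.

## 2. Preliminaries

We use the standard properties of maximal monotone operators [17]. In particular, $J^B_\lambda$ and $I-J^B_\lambda$ are nonexpansive, and (1) has a unique solution when $A$ is strongly monotone and Lipschitz continuous.

**Definition 1.** For a bounded linear operator $M$ on $H$, extended to the complexification $H_{\mathbb C}$, let $W(M)$ be the closure of $\{\langle M\xi,\xi\rangle:\xi\in H_{\mathbb C},\ \|\xi\|=1\}$.

The set $W(M)$ is compact, convex and symmetric about the real axis. It contains the spectrum of $M$, and $\|M\|\le2\max_{W(M)}|\zeta|$.

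**Definition 2.** A set $K\subset\mathbb C$ is *admissible* if it is compact, convex, symmetric about the real axis and has more than one point. It is *positive* if it also lies in $\{\operatorname{Re}\zeta>0\}$.

For admissible $K$, let

$$\phi(z)=-\frac cz+\sum_{k\ge0}c_kz^k,\qquad c>0,\quad c_k\in\mathbb R, \tag{6}$$

be the conformal map of the unit disc $\mathbb D$ onto $(\mathbb C\cup\{\infty\})\setminus K$. It maps $(0,1)$ increasingly onto $(-\infty,\min(K\cap\mathbb R))$. For positive $K$, we define $\rho(K)\in(0,1)$ by

$$\phi(\rho(K))=0.$$

We put $\rho(\{\gamma\}):=0$ for $\gamma>0$. For $0<r\le1$ and $\delta>0$, we write

$$K_r:=\mathbb C\setminus\phi(\{|z|<r\}),\qquad K^\delta:=\{\zeta:\operatorname{dist}(\zeta,K)\le\delta\}.$$

**Lemma 1** (See [18] Chapters 1–3). *Let $K$ be admissible, $\zeta\in K$ and $0<|z|=r<1$.*

- (i) *$K_r$ is convex. Since $z\phi'(z)$ is an inner normal to $K_r$ at $\phi(z)$, it follows that $\operatorname{Re}\frac{\zeta'-\phi(z)}{z\phi'(z)}\ge0$ for all $\zeta'\in K_r$.*
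- (ii) *$c(1-r)^2/r\le|\phi(z)-\zeta|\le c(1+r)^2/r$.*
- (iii) *$c(1-r^2)/r\le|z\phi'(z)|\le\frac{1+r}{1-r}|\phi(z)-\zeta|$.*

Part (ii) and the upper bound in (iii) are Koebe's estimates for $c/(\zeta-\phi)$. The lower bound in (iii) is Löwner's distortion estimate for exterior maps.

**Lemma 2.** *Let $K$ be admissible. On $\ell^2$, with basis $e_0,e_1,\dots$, define*

$$(T\xi)_j=-c\,\xi_{j-1}+\sum_{k\ge0}c_k\xi_{j+k},\qquad\xi_{-1}:=0.$$

*Then $W(T)\subset K$ and $\|T\|\le\max_K|\zeta|$.*

**Proof.** The boundary values of $\phi$ lie in $K$. With $\hat\xi(\theta)=\sum_k\xi_ke^{-\mathrm ik\theta}$, we have

$$\langle T\xi,\xi'\rangle=\frac1{2\pi}\int_0^{2\pi}\phi(e^{\mathrm i\theta})\,\hat\xi(\theta)\,\overline{\hat\xi'(\theta)}\,d\theta.$$

Both claims follow from Parseval's identity and the convexity of $K$. $\square$

Our weights are the Taylor coefficients of

$$s(z)=-\frac{z\phi'(z)}{\phi(z)}=\sum_{n\ge0}s_nz^n,\qquad t(z)=-\frac1{\phi(z)}=\sum_{n\ge0}t_nz^n. \tag{7}$$

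Thus $s_0=1$, $t_0=0$ and $s_n=F_n(0)$. The next facts belong to the classical theory of Faber polynomials [11,19]. We include a proof.

**Lemma 3.** *Let $K$ be positive and $\rho=\rho(K)$. Then $t_n>0$ and $s_n\ge\rho^{-n}-\rho>0$ for all $n\ge1$.*

**Proof.** The identity $\phi t=-1$ gives $ct_1=1$ and $ct_{n+1}=\sum_{k=0}^{n-1}c_kt_{n-k}$. Let $d_n$ be the determinant of the leading $n\times n$ block of $T$, with $d_0=1$. Expansion along the first row gives $d_n=\sum_{k=0}^{n-1}c_kc^kd_{n-1-k}$. Hence $d_n=c^{n+1}t_{n+1}$. By Lemma 2, the block is a real matrix with positive definite symmetric part, so $d_n>0$.

Since $\phi$ is univalent, the function

$$\Theta(z,w)=\frac{zw(\phi(w)-\phi(z))}{c(w-z)}$$

is analytic and has no zeros on $\mathbb D^2$. It equals $1$ when $zw=0$. Therefore

$$\frac12-\frac{z\,\partial_z\Theta}{\Theta}=\frac{z\phi'(z)}{\phi(w)-\phi(z)}-\frac z{w-z}-\frac12=\frac12+\sum_{n\ge1}G_n(w)z^n,$$

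where each $G_n$ is analytic on $\mathbb D$ and $G_n(0)=0$.

On $|z|=|w|$ we have $\operatorname{Re}\frac z{w-z}=-\frac12$, so the displayed function has nonnegative real part there by Lemma 1(i). Carathéodory's coefficient inequality gives $|G_n(w)|\le|w|^{-n}$. Letting $|w|\to1$, the maximum principle yields $|G_n|\le1$, and Schwarz's lemma yields $|G_n(\rho)|\le\rho$. Taking $w=\rho$ in the display shows that $s_n=\rho^{-n}+G_n(\rho)$. $\square$

Put $\omega(a):=4a+2\sqrt a$ for $a\ge0$.

**Lemma 4.** *Let $\eta,\delta>0$, and let $K\subset\{\operatorname{Re}\zeta\ge\eta\}$ be admissible.*

- (i) *There is $r\in(0,1)$ such that $K^\delta\subset K_r$, $\ |z\phi'(z)|\ge\delta$ for $0<|z|\le r$, and $\rho(K)/r\le\rho(K)+\omega(\delta/\eta)$.*
- (ii) *Every positive $K'\subset K^\delta$ satisfies $\rho(K')\le\rho(K)+\omega(\delta/\eta)$. This also holds for $K=\{\gamma\}$ with $\gamma\ge\eta$.*

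**Proof.** (i) Define $r$ by $c(1-r)^2/r=\delta$. The first two claims follow from Lemma 1(ii) and (iii). The number $y=1/r-1$ satisfies $y^2=(1+y)\delta/c$, so $y\le\delta/c+\sqrt{\delta/c}$. Lemma 1(ii) at $z=\rho:=\rho(K)$ gives $\rho/c\le4/\eta$. Since $\rho<1$, we obtain $\rho y\le\omega(\delta/\eta)$.

(ii) By (i), it suffices to show $\rho(K')\le\rho/r$, which is trivial if $\rho\ge r$. Otherwise, let $\psi$ be the map (6) for $K'$. Then $\psi^{-1}(\phi(rz))$ maps $\mathbb D$ into itself, fixes $0$, and sends $\rho/r$ to $\rho(K')$. Schwarz's lemma gives the claim. For $K=\{\gamma\}$, the same argument with $\gamma-\delta/z$ in place of $\phi(rz)$ gives $\rho(K')\le\delta/\gamma$. $\square$

**Lemma 5** (Gibali and Shehu [6] Theorem 2). *Let $A$ be strongly monotone and Lipschitz continuous, and let $B$ be maximal monotone. Take $\theta=1$, $\alpha\in(0,\frac12)$, $\mu\in(0,1)$ and $\gamma_1>0$ in (4), with $\gamma_{n+1}=\gamma_n$ when $Aw_n=Ay_n$. Then the iterates converge strongly to the solution $p$.*

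If $w_n=y_n$ in (4), then $w_n=p$, and we take all later iterates equal to $p$.

## 3. Our Results

Throughout this section, $B$ is maximal monotone. We begin with affine forward operators.

**Assumption 1.**

- (a) $K$ is a positive admissible set, and $\rho=\rho(K)$.
- (b) $Ax=Mx-f$, where $f\in H$ and $M$ is bounded and linear with $W(M)\subset K$.

---

**Algorithm 1** Faber Reflected Forward–Backward Algorithm

1: Take $c,c_k,s_n,t_n$ from (6) and (7), and put $\lambda_n=t_n/s_n$. Choose $x_0\in H$, and set $u_0=x_0$ and $n=0$.

2: Compute

$$u_{n+1}=x_0+\frac1{c\,s_{n+1}}\Big[\sum_{k=0}^nc_ks_{n-k}\big(x_{n-k}+k(x_{n-k}-u_{n-k})-x_0\big)-s_nAx_n\Big]. \tag{8}$$

3: Compute $x_{n+1}=J^B_{\lambda_{n+1}}u_{n+1}$.

4: Increase $n$ by one and return to Step 2.

---

**Remark 1.**

1. By Lemma 3, $\lambda_n>0$ for $n\ge1$. Thus the algorithm is well defined for any mapping $A$. It uses one forward evaluation and one resolvent per iteration.
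2. For a disc, $c_k=0$ for $k\ge1$, and the algorithm is (2) with $\gamma=1/c_0$. For an ellipse or a segment, $c_k=0$ for $k\ge2$. The only additional term then involves the reflection $2x_{n-1}-u_{n-1}$. For general $K$, all past iterates are used.

In the following two lemmas, identities between series are understood coefficient by coefficient.

**Lemma 6.** *Let $A:H\to H$ be any mapping, and let $p$ solve (1). For Algorithm 1, put $X_0=Y_0=x_0-p$ and, for $n\ge1$,*

$$b_n=\frac{u_n-x_n}{\lambda_n},\qquad X_n=s_n(x_n-p),\qquad Y_n=-t_n(b_n+Ap).$$

*Then $\langle X_n,Y_n\rangle\le0$ for $n\ge1$. Moreover, $X=\sum X_nz^n$ and $Y=\sum Y_nz^n$ satisfy*

$$\sum_{n\ge0}s_n(Ax_n-Ap)z^n-\phi X=z\phi'\,Y. \tag{9}$$

**Proof.** We have $b_n\in Bx_n$ and $-Ap\in Bp$. The first claim follows from the monotonicity of $B$ and Lemma 3.

Put $\bar X_n=s_n(x_n-x_0)$ and $\bar Y_n=s_n(u_n-x_n)$. Then $\bar X_0=\bar Y_0=0$, and $\bar Y_n=t_nb_n$ for $n\ge1$. Equation (8) reads

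$$c(\bar X_{n+1}+\bar Y_{n+1})=\sum_{k=0}^nc_k(\bar X_{n-k}-k\bar Y_{n-k})-s_nAx_n.$$

Since $z\phi'=c/z+\sum_kkc_kz^k$, this is equivalent to

$$\sum_{n\ge0}s_nAx_nz^n-\phi\bar X+z\phi'\,\bar Y=0.$$

Substitute $\bar X=X-s(z)(x_0-p)$ and $\bar Y=(x_0-p)-Y-t(z)Ap$. The terms containing $x_0-p$ cancel because $\phi s=-z\phi'$. The identity $z\phi't=s$ then gives (9). $\square$

**Lemma 7.** *Let $K$ be admissible, $0<r\le1$ and $W(M)\subset K_r$. Suppose that two power series $X,Y$ with coefficients in $H$ satisfy $(M-\phi)X=z\phi'Y$. Then*

$$r^{2n}\|X_n-Y_n\|^2\le4\sum_{k=0}^{n-1}r^{2k}\langle X_k,Y_k\rangle,\qquad n\ge1. \tag{10}$$

**Proof.** The function $\mathcal F$ in (5) is analytic for $|z|<r$, because the spectrum of $M$ lies in $K_r$. Its coefficients map $H$ into $H$, and $\mathcal F(0)=I$. The power series $z(M-\phi)$ has constant term $cI$ and is therefore invertible. Hence $X=\mathcal FY$.

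Let $0<|z|<r$, $0\ne y\in H_{\mathbb C}$ and $\xi=\mathcal F(z)y$. The number $\zeta=\langle M\xi,\xi\rangle/\|\xi\|^2$ belongs to $K_r\subset K_{|z|}$. Lemma 1(i) gives

$$\operatorname{Re}\langle y,\mathcal F(z)y\rangle=\|\xi\|^2\operatorname{Re}\frac{\zeta-\phi(z)}{z\phi'(z)}\ge0. \tag{11}$$

For $v\in H$, consider the polynomial $P=\sum_{k<n}Y_kz^k+vz^n$. The coefficient of $z^k$ in $\mathcal FP$ is $X_k$ for $k<n$, and it is $X_n-Y_n+v$ for $k=n$. Integrate (11), with $y=P(z)$, over the circle $|z|=r'<r$, and let $r'\to r$. Parseval's identity yields

$$0\le\sum_{k<n}r^{2k}\langle X_k,Y_k\rangle+r^{2n}\langle X_n-Y_n+v,v\rangle.$$

The choice $v=-\frac12(X_n-Y_n)$ gives (10). $\square$

**Theorem 1.** *Under Assumption 1, problem (1) has a unique solution $p$, and Algorithm 1 satisfies*

$$\|x_n-p\|\le\frac2{s_n}\|x_0-p\|\le\frac{2\rho^n}{1-\rho^{n+1}}\|x_0-p\|,\qquad n\ge1. \tag{12}$$

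**Proof.** Since $K$ is positive, $A$ is strongly monotone, so $p$ exists and is unique. As $A$ is affine, (9) becomes $(M-\phi)X=z\phi'Y$. Apply Lemma 7 with $r=1$, and use $\langle X_k,Y_k\rangle\le0$ for $1\le k\le n$. We obtain

$$s_n^2\|x_n-p\|^2=\|X_n\|^2\le\|X_n-Y_n\|^2\le4\langle X_0,Y_0\rangle=4\|x_0-p\|^2.$$

The second inequality in (12) follows from Lemma 3. $\square$

We now turn to lower bounds. A *deterministic method* produces query points $q_1,q_2,\dots$ and outputs $\hat x_0,\hat x_1,\dots$. The points $\hat x_n$ and $q_{n+1}$ may depend in any way on $x_0$, the problem class, the entire operator $B$, and the values $Aq_1,\dots,Aq_n$. In particular, resolvents are free and no span condition is imposed. The next proof uses the adversarial choice of basis familiar from [20].

**Theorem 2.** *Let $H$ be infinite-dimensional, let $K$ be admissible, and let $\tau\ge0$ be such that $K+\tau$ is positive. Take $B=\tau I$. For every deterministic method and every $x_0$, there is an affine operator $Ax=Mx-f$ with $W(M)\subset K$ and $\|M\|\le\max_K|\zeta|$ such that $p\neq x_0$ and*

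$$\|\hat x_n-p\|\ge\rho(K+\tau)^n\|x_0-p\|\qquad\text{for all }n\ge0.$$

**Proof.** After a translation of the query and output points, we may construct $A+\tau I$ in coordinates centred at $x_0$; this changes $A$ only by a known constant. We therefore assume $x_0=0$.

Put $\rho=\rho(K+\tau)$, so that $\phi(\rho)=-\tau$. The vector $\pi=(\rho^j)_{j\ge0}$ satisfies $(T+\tau I)\pi=(c/\rho)e_0$. Fix $\gamma\in K\cap\mathbb R$. For an orthonormal sequence $v_0,v_1,\dots$ in $H$, define the isometry $Q:\ell^2\to H$ by $Qe_j=v_j$, and set

$$M=QTQ^*+\gamma(I-QQ^*),\qquad f=(c/\rho)v_0.$$

By Lemma 2, $M$ has the required properties. The solution is $p=Q\pi$.

We choose the $v_n$ inductively, subject to

$$v_n\perp v_0,\dots,v_{n-1},\ q_1,\dots,q_{n+1},\ \hat x_0,\dots,\hat x_n.$$

These conditions force $Q^*q_k\in\operatorname{span}\{e_j:j\le k-2\}$. The operator $T$ extends such a support by at most one index, so $Aq_k$ depends only on $v_0,\dots,v_{k-1}$. Consequently, $v_0,\dots,v_{n-1}$ determine $\hat x_n$ and $q_{n+1}$, and $v_n$ can be chosen as required.

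Finally, $\hat x_n\perp v_j$ for all $j\ge n$. Hence

$$\|\hat x_n-p\|^2\ge\sum_{j\ge n}\rho^{2j}=\rho^{2n}\|p\|^2.\qquad\square$$

**Corollary 1.** *Let $H$ be infinite-dimensional and $K$ positive. Let $\mathcal E_n(K)$ be the infimum, over deterministic methods, of the supremum of $\|\hat x_n-p\|/\|x_0-p\|$ over all $A$ satisfying Assumption 1, all maximal monotone $B$ and all $x_0\ne p$. Then*

$$\rho(K)^n\le\mathcal E_n(K)\le3\rho(K)^n,\qquad n\ge0.$$

**Proof.** The lower bound is Theorem 2 with $\tau=0$. For the upper bound, return $x_0$ if $\rho^n\ge\frac13$, and use (12) otherwise. $\square$

To treat nonlinear $A$, we need stability under errors both in the linear model and in the set $K$.

**Lemma 8.** *Let $K\subset\{\operatorname{Re}\zeta\ge\eta\}$ be admissible, with $\eta>0$ and $\rho=\rho(K)$. Let $p$ solve (1), and let $0<\varepsilon\le\delta$. Suppose that a bounded linear operator $M$ satisfies $W(M)\subset K^\delta$ and*

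$$\|Ax-Ap-M(x-p)\|\le\varepsilon\|x-p\|\qquad\text{whenever }\|x-p\|\le R.$$

*Put $C=3/(1-\rho^2)$, and suppose that*

$$\big(\rho+\omega(\delta/\eta)\big)\sqrt{1+10\varepsilon/\delta}\le q\le1,\qquad C\|x_0-p\|\le R.$$

*Then Algorithm 1 satisfies $\|x_n-p\|\le Cq^n\|x_0-p\|$ for all $n\ge0$.*

**Proof.** Take $r$ from Lemma 4(i), and put $\nu=\varepsilon/\delta$. We prove by induction that

$$r^{2n}\|X_n\|^2\le8(1+10\nu)^n\|x_0-p\|^2. \tag{13}$$

Lemma 3 gives $s_n\ge(1-\rho^2)\rho^{-n}$. Together with Lemma 4(i), this shows that (13) implies the asserted bound at index $n$, and in particular $\|x_n-p\|\le R$.

The case $n=0$ is clear. Let $n\ge1$, and assume (13) for smaller indices. Define

$$D_k=s_k\big(Ax_k-Ap-M(x_k-p)\big),\qquad E=\frac1{z\phi'}\sum_kD_kz^k,\qquad S=\sum_{k<n}r^{2k}\|X_k\|^2.$$

Then $\|D_k\|\le\varepsilon\|X_k\|$ for $k<n$, and (9) becomes $(M-\phi)X=z\phi'(Y-E)$.

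The function $1/(z\phi')$ is analytic on $\mathbb D$ and vanishes at $0$, so $E_0,\dots,E_n$ depend only on $D_0,\dots,D_{n-1}$. Its modulus is at most $1/\delta$ on $|z|=r$. Parseval's identity therefore gives

$$\sum_{k\le n}r^{2k}\|E_k\|^2\le\nu^2S.$$

By Lemmas 6 and 7 and the Cauchy–Schwarz inequality,

$$r^{2n}\|X_n-Y_n+E_n\|^2\le4\sum_{k<n}r^{2k}\langle X_k,Y_k-E_k\rangle\le4\|x_0-p\|^2+4\nu S.$$

Since $\|X_n\|\le\|X_n-Y_n\|$ and $\nu\le1$, it follows that

$$r^{2n}\|X_n\|^2\le8\|x_0-p\|^2+8\nu S+2\nu^2S\le8\|x_0-p\|^2+10\nu S.$$

The induction hypothesis gives $10\nu S\le8\big((1+10\nu)^n-1\big)\|x_0-p\|^2$, which proves (13). $\square$

**Assumption 2.**

- (a) $H$ is separable.
- (b) $A$ is $\eta$-strongly monotone and $L$-Lipschitz continuous on $H$.
- (c) $A$ is Fréchet differentiable at the solution $p$ of (1).

Our second method estimates $K$ from difference quotients and uses (4) to ensure global convergence. For linear equations, estimating a set and then running a Faber iteration is the idea of the hybrid method in [21]. Write

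$$\mathcal R(x):=\|x-J^B_1(x-Ax)\|.$$

---

**Algorithm 2** Self-Adaptive Faber Reflected Algorithm

1: Fix a dense sequence $\xi_i=\xi_i'+\mathrm i\xi_i''$ in the unit sphere of $H_{\mathbb C}$, with $\xi'_i,\xi''_i\in H$. Initialize a separate run of (4) as in Lemma 5. Choose $a_1\in H$ and set $j=1$.

2: Put $h_j=\mathcal R(a_j)$, and stop if $h_j=0$. With $\Delta_j(v)=\big(A(a_j+h_jv)-Aa_j\big)/h_j$, compute

$$\zeta_{ij}=\big\langle\Delta_j(\xi_i')+\mathrm i\Delta_j(\xi_i''),\,\xi_i\big\rangle\quad(1\le i\le\sqrt j),\qquad K_j=\operatorname{conv}\{\zeta_{ij},\overline{\zeta_{ij}}:1\le i\le\sqrt j\}+[0,1/j].$$

3: Perform $j$ iterations of Algorithm 1 with the set $K_j$, starting from $a_j$. Also perform one further iteration of the run of (4).

4: Among $a_j$ and the two points obtained in Step 3, let $a_{j+1}$ be one with the smallest value of $\mathcal R$. Increase $j$ by one and return to Step 2.

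---

**Theorem 3.** *Under Assumption 2, let $\hat x_N$ be the latest point $a_j$ available after $N$ forward evaluations in Algorithm 2. Then either the algorithm stops at $p$, or*

$$\limsup_{N\to\infty}\|\hat x_N-p\|^{1/N}\le\rho\big(W(A'(p))\big).$$

*The algorithm uses no more resolvents than forward evaluations.*

**Proof.** Every resolvent is preceded by its own forward evaluation, which gives the last claim. Put $M=A'(p)$ and $W=W(M)$. Strong monotonicity gives $W\subset\{\operatorname{Re}\zeta\ge\eta\}$ and

$$\operatorname{Re}\zeta_{ij}=\langle\Delta_j(\xi'_i),\xi'_i\rangle+\langle\Delta_j(\xi''_i),\xi''_i\rangle\ge\eta.$$

Thus each $K_j$ is admissible and lies in $\{\operatorname{Re}\zeta\ge\eta\}$.

For $y=J^B_1(x-Ax)$, we have $x-y-Ax+Ay\in(A+B)y$, so $\eta\|y-p\|\le(1+L)\mathcal R(x)$. Also $\mathcal R(x)\le(2+L)\|x-p\|$. Hence there is $\kappa\ge1$ such that

$$\kappa^{-1}\|x-p\|\le\mathcal R(x)\le\kappa\|x-p\|,\qquad x\in H. \tag{14}$$

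In particular, the algorithm can stop only at $p$. Suppose that it does not stop. Lemma 5 and Step 4 give $h_j\to0$.

For $\|v\|\le1$, both $a_j$ and $a_j+h_jv$ lie within $(\kappa+1)h_j$ of $p$. Differentiability at $p$ therefore gives

$$\sup_{\|v\|\le1}\|\Delta_j(v)-Mv\|\to0.$$

The numbers $\langle M\xi_i,\xi_i\rangle$ are dense in $W$, which is compact, convex and symmetric. Consequently, $K_j\to W$ in the Hausdorff metric.

Fix $q\in(\rho(W),1)$. Choose first $\delta>0$ and then $\varepsilon\in(0,\delta]$ so that

$$\big(\rho(W)+2\omega(\delta/\eta)\big)\sqrt{1+10\varepsilon/\delta}\le q.$$

Differentiability provides a radius $R$ as in Lemma 8. For large $j$ we have $W\subset K_j^\delta$ and $K_j\subset W^\delta$, so Lemma 4(ii) gives $\rho(K_j)\le\rho(W)+\omega(\delta/\eta)\le q$. Since $a_j\to p$, Lemma 8 applies at all sufficiently late stages. Together with (14), it yields

$$h_{j+1}\le\frac{3\kappa^2}{1-q^2}\,q^jh_j.$$

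Thus $\log h_j\le\frac12j^2\log q+O(j)$.

Stage $j$ uses $j+O(\sqrt j)$ forward evaluations. Hence $N=\frac12j^2+O(j^{3/2})$ while $a_j$ is the latest available point. The upper limit in the statement is therefore at most $q$. Let $q\downarrow\rho(W)$. $\square$

**Corollary 2.** *Let $H$ be separable and infinite-dimensional, let $0<\eta<L$, and put $\beta=\arccos(\eta/L)$. The smallest bound on $\limsup_N\|\hat x_N-p\|^{1/N}$ that a deterministic method can guarantee for all problems satisfying Assumption 2 is*

$$\rho_*=2\sin\frac{\pi\beta}{4\pi-2\beta}=1-\frac4{3\sqrt3}\,\frac\eta L+O\Big(\frac{\eta^2}{L^2}\Big).$$

*Algorithm 2 attains it without knowing $\eta$ or $L$.*

**Proof.** Let $K=\{\operatorname{Re}\zeta\ge\eta,\ |\zeta|\le L\}$. The equality $\rho(K)=\rho_*$ is computed in [12]. Under Assumption 2, $W(A'(p))\subset K$, and $\rho$ is monotone under inclusion by Schwarz's lemma. Theorem 3 gives the upper bound. The operator supplied by Theorem 2 with $\tau=0$ is affine, $\eta$-strongly monotone and $L$-Lipschitz continuous. This gives the lower bound. $\square$

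Finally, we remove strong monotonicity in the affine case. Let $K$ be admissible with $0\in K\subset\{\operatorname{Re}\zeta\ge0\}$, and put

$$g(\tau):=-\log\rho(K+\tau),\qquad\tau>0.$$

Consider all solvable problems (1) with $Ax=Mx-f$, $W(M)\subset K$ and maximal monotone $B$. Let $N_K(\varepsilon)$ be the smallest number of forward evaluations with which a deterministic method can always return a point $y$ satisfying

$$\operatorname{dist}\big(0,(A+B)y\big)\le\varepsilon\operatorname{dist}\big(x_0,(A+B)^{-1}(0)\big).$$

**Theorem 4.** *Let $H$ be infinite-dimensional, let $K$ be as above, and let $0<\varepsilon\le\max_K|\zeta|$. Then*

$$\frac1{3g(\varepsilon)}\le N_K(\varepsilon)\le\frac{410}{g(\varepsilon)}.$$

*The upper bound is attained with no more resolvents than forward evaluations.*

**Proof.** Put $L=2\max_K|\zeta|$, so that $\|M\|\le L$. We first establish

$$g(\tau')\le2.3,\qquad\frac12\sqrt{\frac{\tau'}\tau}\le\frac{g(\tau')}{g(\tau)}\le\frac{\tau'}\tau\qquad(0<\tau\le\tau'\le L). \tag{15}$$

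The function $-\log|\phi^{-1}|$ is positive and harmonic in the open left half-plane, and its value at $-\tau$ is $g(\tau)$. Harnack's inequality gives the last bound in (15).

Letting $z\uparrow1$ in Lemma 1(ii) gives $L\le8c$. The same lemma, with $\zeta=0$ and $z=e^{-g(\tau')}$, gives $4\sinh^2(g(\tau')/2)\le\tau'/c\le8$. Hence $g(\tau')\le2.3$, and in this range $\sinh(g(\tau')/2)\le g(\tau')$.

Since $\tau=-\phi(e^{-g})$, Lemma 1(iii) gives $0<d\tau/dg\le\tau\coth(g/2)$. Thus $\sinh(g(\tau)/2)/\sqrt\tau$ is nondecreasing. This proves the remaining bound in (15).

*Lower bound.* Apply Theorem 2 with $\tau=2\varepsilon$. The sum $A+B$ is then $2\varepsilon$-strongly monotone, so the residual at $\hat x_n$ is at least $2\varepsilon e^{-ng(2\varepsilon)}\|x_0-p\|$. By (15), success requires

$$n\ge\frac{\log2}{g(2\varepsilon)}\ge\frac{\log 2}{2g(\varepsilon)}\ge\frac1{3g(\varepsilon)}.$$

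*Upper bound.* We combine Theorem 1 with the recursive regularization of [22]. Let $p_{-1}$ be the solution nearest to $x_0$, and put $R=\|x_0-p_{-1}\|$. Set $\tau_j=2^j\varepsilon/13$, and let $m$ be the largest index with $\tau_m\le L$. Starting from $a_0=x_0$, define for $j=0,\dots,m$

$$A_jx=Ax+\sum_{i=0}^j\tau_i(x-a_i).$$

Let $p_j$ be the zero of $A_j+B$. Obtain $a_{j+1}$ from $a_j$ by $n_j=\lceil\log9/g(\tau_j)\rceil$ iterations of Algorithm 1, applied to $A_j$ with the set $K+\sum_{i\le j}\tau_i$. Since $g$ is increasing, (12) gives

$$\|a_{j+1}-p_j\|\le\tfrac14\|a_j-p_j\|.$$

With $A_{-1}=A$, we have $p_j=J^{A_{j-1}+B}_{1/\tau_j}a_j$, and therefore $\|a_j-p_j\|\le\|a_j-p_{j-1}\|$. It follows that

$$\|a_j-p_j\|\le4^{-j}R,\qquad\|a_{j+1}-a_j\|\le\tfrac54\,4^{-j}R,\qquad\|p_m-a_j\|\le\tfrac53\,4^{-j}R.$$

Hence $v:=\sum_{i\le m}\tau_i(a_i-p_m)$ belongs to $(A+B)p_m$ and satisfies $\|v\|\le\frac{10}3\tau_0R$.

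Put $a=a_{m+1}$ and return $y=J^B_{1/L}(a-Aa/L)$. Since $p_m=J^B_{1/L}(p_m-Ap_m/L+v/L)$, we have $\|a-y\|\le3\|a-p_m\|+\|v\|/L$. The vector $L(a-y)-Aa+Ay$ belongs to $(A+B)y$. As $L<2^{m+1}\tau_0$, its norm is at most

$$2L\|a-y\|\le6L\,4^{-m-1}R+\tfrac{20}3\tau_0R\le13\tau_0R=\varepsilon R.$$

By (15), $n_j\le4.5/g(\tau_j)\le9\cdot2^{-j/2}/g(\tau_0)$ and $g(\tau_0)\ge g(\varepsilon)/13$. The number of forward evaluations, which equals the number of resolvents, is therefore at most $1+31\cdot13/g(\varepsilon)\le410/g(\varepsilon)$. $\square$

We close the section by comparing these results with earlier ones.

**Remark 2.** (a) For $A=\eta I$ and $B=0$, Tseng's step with $\gamma<1/L$ multiplies the error by $1-\gamma\eta+\gamma^2\eta^2>1-\eta/L$, at the cost of two forward evaluations. Its worst-case factor per evaluation is thus at least $\sqrt{1-\eta/L}\approx1-0.5\,\eta/L$. The optimal factor in Corollary 2 is approximately $1-0.77\,\eta/L$.

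(b) The gain is larger when the numerical range is narrower. Let

$$K=\{re^{\mathrm i\theta}:0\le r\le\ell,\ |\theta|\le\vartheta\},\qquad0\le\vartheta\le\pi/2,$$

and put $\nu=\pi/(2\pi-2\vartheta)$. Straightening the exterior corner by a power map shows that $g(\tau)$ has order $(\tau/\ell)^\nu$ as $\tau\to0$. For affine $A$, Theorem 4 then gives the optimal order $(\ell/\varepsilon)^\nu$, whereas the general bounds of [7,8] give $\ell/\varepsilon$. For the set $K+\eta$, Theorem 1 gives $O\big((\ell/\eta)^\nu\log(1/\varepsilon)\big)$ iterations when $\eta\le\ell$. For example, $\nu=2/3$ when $\vartheta=\pi/4$.

(c) For $K=[\eta,L]$, we have $s_n=\rho^{-n}+\rho^n$ for $n\ge1$, with $\rho=\frac{\sqrt L-\sqrt\eta}{\sqrt L+\sqrt\eta}$. The first bound in (12) is then exactly the Chebyshev bound, now with an arbitrary maximal monotone $B$. Peaceman–Rachford splitting has the same factor $\rho$ in convex minimization [23], but it needs the resolvent of $A$. Accelerated proximal gradient and primal–dual methods give optimal orders for their particular problem structures [24]. Transfers of optimized methods from smooth to composite convex minimization are studied in [25].

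(d) Theorem 3 requires no regularity of $B$. Local analyses based on linearizing the iteration, such as [26], assume partial smoothness and nondegeneracy. On the other hand, Theorem 3 is asymptotic, and we give no bound on the time at which its rate sets in.

(e) The bound (12) does not extend to all nonlinear operators. For gradients of general $\eta$-strongly convex, $L$-smooth functions, the worst-case factor is $1-\sqrt{\eta/L}$ [27], which exceeds $\rho([\eta,L])$.

## 4. Conclusions

For affine strongly monotone forward operators, an arbitrary maximal monotone term changes the minimax error by at most a factor $3$, whatever the convex enclosure of the numerical range. The extrapolation that achieves this reflects past resolvent steps, with coefficients taken from a conformal map. In separable spaces, the optimal asymptotic factor can also be attained self-adaptively for strongly monotone Lipschitz operators that are differentiable at the solution.

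Our bounds count operator evaluations. They do not count the storage of past iterates or the computation of the conformal map. We have not determined whether the factor in Corollary 2 remains attainable without differentiability, or whether the bound (12) can be approached uniformly in $n$ without prior knowledge of $K$.
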